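\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\C}{\mathbb{C}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\re}{\operatorname{Re}}

\begin{document}

\title{Multistatic Interferometric Imaging of Speckled Scenes\\ at the Coherent Resolution Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
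We study how finely a grid of $K$ scatterers can be imaged from the auto- and cross-correlations of far-field receivers, in the single-transmitter model of Yonel, Son and Yazici. For any nondegenerate geometry, we show that the objective of Generalized Wirtinger Flow (GWF) over complex scenes has no spurious local minima if one eigenvalue, computable from the noiseless data, is less than $(\sqrt5-1)/2$. This constant is sharp. We then bound the eigenvalue for deterministic arrays and speckled scenes, meaning scenes with independent random signs and no dominant pixel. With high probability, such scenes are stably recovered from $\mathcal O(K)$ samples, at pixel spacings that do not grow with the size of the scene. For sufficiently long circular arcs that avoid the forward direction, correlations give stable recovery exactly when coherent data do. When the pixels are much finer than the range resolution, V-shaped arrays tuned to the grid are stable arbitrarily close to the coherent resolution limit, and GWF converges from almost every initial point at $1.28$ times that limit. With noiseless data and explicit data-dependent weights, a V-shaped array lets GWF recover every scene from $\mathcal O(K)$ samples.
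\end{abstract}

\section{Introduction}

\subsection{Motivation and Objective}

Correlating the signals of two receivers removes the phase of the transmitted waveform, which a passive radar does not know. It also turns a linear imaging problem into a quadratic one. This paper asks how much resolution is lost in that step, and when local optimization solves the quadratic problem.

Yonel, Son and Yazici \cite{YSY} posed these questions for a deterministic system with one transmitter, $N$ receivers on a circular arc of angle $A$, and $M$ frequencies. They study Generalized Wirtinger Flow (GWF) \cite{YY}, an extension of \cite{CLS}, through a restricted isometry property (RIP) of the lifted forward map. For a scene of side $L$, wavelength $\lambda_c$ and range resolution $\Delta_{res}$, their condition on the pixel spacing has the form
\begin{equation}\label{eq:old}
\Delta^2\gtrsim \lambda_c\sqrt{L\Delta_{res}}\,/A .
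\end{equation}
It allows super-resolution, $\Delta<\Delta_{res}$, only for small scenes. At a fixed spacing, their bound on the isometry constant grows like $K^{1/4}$ with the number $K$ of pixels.

We show that the dependence on $L$ disappears for rough extended targets. Working in the far-field pixel model of \cite{YSY}, with $\Delta\le2\Delta_{res}$, complex unknowns and the autocorrelations retained, we obtain three results.

First, we replace the RIP by a condition on one eigenvalue $\sigma$. Suppose that the coherent measurements are injective and that the scene returns some power at each frequency. If $\sigma<(\sqrt5-1)/2$, then noiseless GWF with a small step converges to the scene from almost every initial point, and small noise leaves all local minima close to the scene. No larger constant works (Theorem~\ref{thm:land}).

Second, we determine the resolution limit for speckled scenes, which have independent random signs and any magnitudes without a dominant pixel. The guarantees hold with high probability, use $MN=\mathcal O(K)$ samples, and are uniform in $L$.
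\begin{itemize}
\item A sufficiently long circular arc that avoids the forward direction is stable with correlations if and only if it is stable with coherent data. On a suitable arc at elevation $\phi$, GWF converges globally once $\Delta\cos\phi\gtrsim(\lambda_c\Delta_{res}^2)^{1/3}$ (Theorem~\ref{thm:circle} and Corollary~\ref{cor:circle}).
\item No receiver curve of swept aperture $\mathcal A$ is stable below $\Delta_*=(2\lambda_c\Delta_{res}/\mathcal A)^{1/2}$, even with coherent data. For $\mathcal A\le1/9$ and $\Delta/\Delta_{res}\to0$, V-shaped arrays attain this limit, constant included, and GWF converges globally at $1.28\,\Delta_*$ (Theorem~\ref{thm:V} and Corollary~\ref{cor:V}).
\end{itemize}

Third, for noiseless data we remove the speckle assumption. With a V-shaped array and explicit weights computed from the data, GWF recovers every nonzero scene, and $MN\le32K$ for large $K$ (Theorem~\ref{thm:all}).

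\subsection{Related Work and Advantages of the Eigenvalue Criterion}

\subsubsection{Interferometric and Passive Imaging}
The guarantees for GWF in \cite{YY,YSY}, and for its distributed version in \cite{Farrell}, rest on the RIP. Demanet and Jugnon \cite{DJ} use instead the spectral gap of the graph of correlated measurements. That gap is zero here, since different frequencies are never correlated. Kornprobst et al.\ \cite{Korn} reduce recovery from such disconnected coherent blocks to a null-vector problem, and give a necessary count of measurements. The eigenvector method in Remark~\ref{rem:power} is a version of that idea. Quantitative guarantees for related linear methods are known for random subspaces or sensing matrices \cite{LKR,LS}, and random target phases are used for sparse scenes in \cite{MNPT}. Our contribution in this direction is a gap, independent of $K$, for deterministic far-field arrays and scenes that are not sparse.

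\subsubsection{Nonconvex Landscapes}
The absence of spurious minima is known for Gaussian phase retrieval \cite{SQW}, and for rank-one recovery under a sharp RIP condition \cite{ZSL}. McRae \cite{McPR,McRIP} gives conditions beyond the RIP and applies them to random measurements. Cai et al.\ \cite{CJWX} treat coded diffraction patterns by overparametrization. The directions in which we test the Hessian are standard in this literature. Closest in form to Theorem~\ref{thm:land} are the sharp criteria of Rakoto Endor and Waldspurger \cite{RW} and McRae \cite{McSync}, which bound the condition number of a Laplacian. They concern quadratic objectives on products of spheres. Theorem~\ref{thm:land} concerns the unconstrained quartic objective, and has a different threshold.

\subsubsection{Classical Ingredients}
The coherent lower bound is an elementary case of Landau's density principle \cite{Landau}. The scene model is the usual one for speckle \cite{Goodman}, and our overlap constant is a Doeblin minorization. The arrays use closed rational slices of the spectrum \cite{MO}, agreement at common points of slices \cite{vanHeel}, and lattice points near a tangent to a circle \cite{BC}. The weights in Theorem~\ref{thm:all} adapt the phase transform \cite{KC}.

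\subsection{Organization of the Paper}
Section~\ref{sec:model} fixes the model. Section~\ref{sec:main} states the convergence criterion and applies it to speckled and then to arbitrary scenes. Section~\ref{sec:conc} discusses the limits of the results. The proofs are in the Appendix, and use no estimate from \cite{YSY}.

\section{Signal Model}\label{sec:model}

\subsection{Received Data Model}

The scene consists of $K=n^2$ scatterers, $n\ge2$, at the ground positions $\Delta k$, $k\in\{0,\dots,n-1\}^2$. Its reflectivity is $\rho\in\C^K$, with Fourier transform
\[
\hat\rho(\xi)=\sum_k\rho_k e^{-2\pi\ii k\cdot\xi},\qquad \xi\in\T^2=\mathbb R^2/\Z^2 .
\]
Let $\bb_i\in\mathbb R^2$ be the horizontal part of the sum of the unit vectors pointing to receiver $i$ and to the transmitter. As in \cite{YSY}, we make the Born and far-field approximations and assume a flat transmitted spectrum. After known factors are removed, receiver $i$ records
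\[
f_i(\omega)=e^{\ii\psi(\omega)}\hat\rho(r\bb_i),\qquad r=\frac{\omega\Delta}{2\pi c_0},
\]
where $c_0$ is the wave speed and $\psi$ is the phase of the waveform. We speak of \emph{coherent data} when $\psi$ is known.

For center frequency $\omega_c$ and bandwidth $B$, put $\lambda_c=2\pi c_0/\omega_c$ and $\Delta_{res}=\pi c_0/B$. The band is then described by
\[
r(s)=r_0+hs,\quad 0\le s\le1,\qquad R=\frac{\Delta}{\lambda_c},\quad h=\frac{\Delta}{2\Delta_{res}},\quad r_0=R-\frac h2>0 .
\]

\begin{assumption}\label{as:geo}
We have $h\le1$. The frequencies are $r_m=r((m-1)/M)$, $1\le m\le M$. The receivers satisfy $\bb_i=\bb(t_i)$ with $(i-1)/N\le t_i\le i/N$. The curve $\bb:[0,1]\to\mathbb R^2$ is continuous and piecewise $C^1$, with $|\bb|\le2$ and $|\bb'|\le A$.
\end{assumption}

A \emph{system} is a choice of $(R,h,\bb)$. It does not involve the scene size $L=n\Delta$.

\subsection{Correlated Measurements}

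Define $\bL_m\in\C^{N\times K}$ by $(\bL_m z)_i=N^{-1/2}\hat z(r_m\bb_i)$. The lifted forward map and the data are
\[
\cF(X)=M^{-1/2}\big(\bL_mX\bL_m^H\big)_{m=1}^M,\qquad \mathbf d=\cF(\rho\rho^H)+\mathbf e,
\]
where $\mathbf e$ is noise. Up to scaling, the noiseless entries are the correlations $d_{ij}=f_i\overline{f_j}$.

Unlike \cite{YSY}, we keep the terms $i=j$. We count the $MN$ receiver samples. Without noise, $2MN$ correlations determine all the others: at each frequency, find the largest $d_{ll}$ and use $d_{ij}d_{ll}=d_{il}\overline{d_{jl}}$.

\section{Exact Multistatic Imaging without Restricted Isometry}\label{sec:main}

\subsection{GWF Framework and a Sharp Convergence Criterion}

By GWF we mean gradient descent, with a constant step, on
\[
\cJ(z)=\|\cF(zz^H)-\mathbf d\|^2,\qquad z\in\C^K .
\]
Write $\cJ_0$ for $\cJ$ when $\mathbf e=0$. A \emph{second-order critical point} has zero gradient and positive semidefinite Hessian with respect to the real and imaginary parts of $z$. Every local minimum is such a point.

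In this subsection the $\bL_m$ may be any matrices with $K\ge2$ columns. Put $G_m=\bL_m^H\bL_m$, let $P_m=\|\bL_m\rho\|^2$ be the received power, and define
\[
H=\frac1M\sum_mP_mG_m,\qquad Y=\frac1M\sum_mG_m\rho\rho^HG_m .
\]
Both matrices are computable from noiseless data, and $Y=\cF^H\cF(\rho\rho^H)$ is the backprojection that initializes GWF in \cite{YY}. We have $Y\rho=H\rho$, and $0\preceq Y\preceq H$ by Cauchy--Schwarz.

\begin{definition}
The measurements are \emph{nondegenerate} if every $P_m$ is positive and $H$ is invertible. In that case $\sigma\in[0,1]$ denotes the second largest eigenvalue of $H^{-1/2}YH^{-1/2}$. With $E$ the Hermitian part of $\cF^H(\mathbf e)$, the relative error and the noise level are
\[
\err(z)=\frac{\|H^{1/2}(zz^H-\rho\rho^H)H^{1/2}\|_F}{\rho^HH\rho},\qquad
\eta=\|H^{-1/2}EH^{-1/2}\| .
\]
\end{definition}

\begin{theorem}[Sharp Criterion for Global Convergence]\label{thm:land}
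Let $\sigma_*=(\sqrt5-1)/2$. There is an absolute constant $c_1>0$ such that the following hold for nondegenerate measurements.
\begin{enumerate}
\item[(a)] For every $z$, $\cJ_0(z)\ge(1-\sigma)(\rho^HH\rho)\err(z)^2$.
\item[(b)] If $\sigma<\sigma_*$ and $\eta\le c_1(\sigma_*-\sigma)$, then every second-order critical point of $\cJ$ satisfies $\err(z)\le30\eta$.
\item[(c)] Let $\sigma<\sigma_*$ and $\mathbf e=0$. Fix a bounded set and any sufficiently small step. From almost every initial point in that set, GWF converges to $\rho$ up to a global phase, eventually at a geometric rate.
\item[(d)] For each $\sigma\in[\sigma_*,1)$ there is a noiseless instance with that value of $\sigma$ and a second-order critical point that is not a global minimum. For $\sigma>\sigma_*$ this point is a local minimum.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{ap:land}.
\end{proof}

\begin{remark}
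Suppose that noise enters before correlation, so that $\bL_m\rho$ is perturbed by a vector of norm at most $\nu\|\bL_m\rho\|$, with $\nu\le1$. Then $\pm E\preceq3\nu H$, so $\eta\le3\nu$. The signal-to-noise ratio required in (b) thus depends only on $\sigma_*-\sigma$.
\end{remark}

\begin{remark}\label{rem:power}
Whenever $\sigma<1$, the scene spans the leading eigenspace of $H^{-1}Y$. For noiseless data, power iteration finds its direction with convergence factor $\sigma$ per step, and any $P_m$ fixes its norm.
\end{remark}

\subsection{Speckled Extended Targets}

From now on Assumption~\ref{as:geo} is in force. Put $\Xi(s,t)=r(s)\bb(t)$. The \emph{coverage} of the system is the image of $\Xi([0,1]^2)$ in $\T^2$. Counted with multiplicity, its area is
\begin{equation}\label{eq:D}
D=Rh\mathcal A=\Big(\frac{\Delta}{\Delta_*}\Big)^2,\qquad
\mathcal A=\int_0^1|\det(\bb,\bb')|\,dt,\qquad
\Delta_*=\sqrt{\frac{2\lambda_c\Delta_{res}}{\mathcal A}} .
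\end{equation}
We call $\mathcal A$ the \emph{swept aperture}.

\begin{assumption}[with constant $C$]\label{as:sp}
We have $M\ge Chn$ and $N\ge CARn$. The scene is $\rho_k=\varepsilon_kv_k$, where the $\varepsilon_k$ are independent uniform signs and $v\in\C^K\setminus\{0\}$ is a fixed vector with
\[
\max_k|v_k|^2\le\frac{\|v\|^2}{CM\log^2K}.
\]
\end{assumption}

The vector $v$ is unknown to the algorithm. Scenes with fixed magnitudes and independent uniform phases are included, by conditioning on the phases modulo $\pi$. For a fixed system and large $n$, the least admissible $M$ and $N$ satisfy
\begin{equation}\label{eq:count}
MN\le2C^2ARh\,K .
\end{equation}
Since $M$ is then of order $\sqrt K$, the energy need only be spread over about $\sqrt K\log^2K$ pixels, in any pattern.

\begin{definition}
A system is \emph{stable} if there is a $C$, independent of $n$, such that Assumption~\ref{as:sp} implies that, with probability at least $1-1/K$,
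\begin{equation}\label{eq:stab}
\|zz^H-\rho\rho^H\|_F\le C\,\|\cF(zz^H-\rho\rho^H)\|\qquad\text{for all }z\in\C^K .
\end{equation}
\end{definition}

We first record the obstruction that is present even for coherent data.

\begin{proposition}[Coherent Limit]\label{prop:coh}
Suppose that the coverage is not all of $\T^2$, as is the case when $\Delta<\Delta_*$. Then there is a $c>0$ such that, for every $n$, some unit vector $w$ has $|\hat w|\le ne^{-c(n-1)}$ throughout the coverage. In particular, the system is not stable.
\end{proposition}
\begin{proof}
See Appendix~\ref{ap:coh}.
\end{proof}

For an interval $I\subset[0,1]$, let $p_I$ be the density on $\T^2$ of the image under $\Xi$ of Lebesgue measure on $I\times[0,1]$. Put $p=p_{[0,1]}$. When $p$ exists and is positive almost everywhere, the \emph{overlap constant} is the largest $\gamma\in[0,1]$ such that
\begin{equation}\label{eq:gamma}
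\int_{\T^2}\frac{p_I\,p_{I'}}{p}\ge\gamma\,|I|\,|I'|\qquad\text{for all intervals }I,I'.
\end{equation}
It measures how often two temporal frequencies observe the same spatial frequency. Such coincidences link their unknown phases.

\begin{theorem}[Eigenvalue Bound for Speckled Scenes]\label{thm:speckle}
Suppose that $0<\alpha\le p\le\beta$ almost everywhere, and let $\epsilon>0$. There is a $C=C(\alpha,\beta,\epsilon)$ such that, under Assumption~\ref{as:sp}, the following hold with probability at least $1-1/K$. The measurements are nondegenerate,
\[
\sigma\le1-\gamma+\epsilon,
\]
and for all $z\in\C^K$,
\[
\|\cF(zz^H-\rho\rho^H)\|^2\ge\tfrac18\alpha^2(\gamma-\epsilon)\|zz^H-\rho\rho^H\|_F^2 .
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{ap:speckle}.
\end{proof}

Thus $\gamma>0$ gives stability, and $\gamma>1-\sigma_*\approx0.382$ gives global convergence of GWF.

\begin{remark}
The order $MN=\mathcal O(K)$ is optimal, because the coherent measurements have a kernel when $MN<K$. For this reason the scaling $M\sim K^{1/2}$, $N^2\sim K^{3/4}$ in \cite[Corollary 2]{YSY} cannot give exact recovery as $K\to\infty$. Nor can the RIP hold at our sampling rates. Since $G_m$ has trace $K$ and rank at most $N$, some unit $z$ has $\|\cF(zz^H)\|^2\ge K^2/(MN^2)$, which is of order $\sqrt K$. A single pixel gives the value $1$. This obstruction is familiar in phase retrieval \cite{McPR}.
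\end{remark}

\subsection{Resolution Bound for Circular Arrays}

In the geometry of \cite{YSY}, all antennas have elevation $\phi$ and the transmitter lies over the first coordinate axis. Only the product $r\bb$ enters the data, so in this subsection we absorb $\cos\phi$ into $R$ and $h$:
\[
\bb(t)=(1+\cos\vartheta,\ \sin\vartheta),\quad\vartheta=\vartheta_0+At,\qquad
R=\frac{\Delta\cos\phi}{\lambda_c},\quad h=\frac{\Delta\cos\phi}{2\Delta_{res}} .
\]

\begin{theorem}[Circular Arrays]\label{thm:circle}
There is an absolute constant $C_0$ with the following property. Suppose that $[\vartheta_0,\vartheta_0+A]\subset(-\pi,\pi)$ and $RA^2\ge C_0$.
\begin{enumerate}
\item[(a)] The system is stable if and only if its coverage is all of $\T^2$.
\item[(b)] If also $\vartheta_0=A$ and $h\ge C_0A$, then $\frac12\le p\le\frac32$ and $\gamma\ge\frac12$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{ap:circle}.
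\end{proof}

By Proposition~\ref{prop:coh}, part (a) leaves only two possibilities. Either correlations are stable uniformly in the scene size, or coherent data are already exponentially unstable.

\begin{corollary}[Resolution Independent of Scene Size]\label{cor:circle}
Suppose that
\[
\Delta\cos\phi\ge C_0\,(4\lambda_c\Delta_{res}^2)^{1/3}.
\]
Then there are an arc and a sub-band such that, under Assumption~\ref{as:sp} with an absolute constant, \eqref{eq:stab} holds and $\sigma\le3/5<\sigma_*$ with probability at least $1-1/K$. For large $n$, one may take $MN$ at most an absolute constant times $K$.
\end{corollary}
\begin{proof}
The hypothesis says that $Rh^2\ge C_0^3$. Take $\vartheta_0=A=\sqrt{C_0/R}$, and shrink the band about its center until $h=C_0A$. Then $ARh=C_0^2$. Apply Theorem~\ref{thm:circle}(b), Theorem~\ref{thm:speckle} with $\epsilon=1/10$, and \eqref{eq:count}.
\end{proof}

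In contrast to \eqref{eq:old}, this gives super-resolution by a factor of order $(\omega_c/B)^{1/3}\cos\phi$ for arbitrarily large speckled scenes.

\subsection{Attaining the Coherent Limit}

We return to the original $R$ and $h$, and allow the receivers to have different elevations.

\begin{assumption}\label{as:V}
We have $Rh\ge9$, that is, $\Delta^2\ge18\lambda_c\Delta_{res}$. The transmitter lies over the first axis at elevation at most $\pi/3$. With $q=\lceil1/h\rceil$ and $\theta\in(0,1]$, the curve $\bb$ runs at constant speed $A$ through the two segments
\[
\Big(\frac1{qh},0\Big)+\frac u{r_0}(-1,q),\quad 0\le u\le1,\qquad\qquad
\Big(\frac1{qh},0\Big)+\frac u{r_0}(-1,-q),\quad 0\le u\le\theta .
\]
\end{assumption}

At frequency $r(s)$, the two arms of this V sample $\hat\rho$ on the closed lines
\[
\Lambda_\pm(s)=\{\xi\in\T^2:\ q\xi_1\pm\xi_2\equiv r(s)/h \pmod 1\}.
\]
Each intersection $X_{s,s'}=\Lambda_+(s)\cap\Lambda_-(s')$ consists of $2q$ points, equally spaced on either line.

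\begin{theorem}[V-Shaped Arrays]\label{thm:V}
Under Assumption~\ref{as:V}, every point of $\bb$ corresponds to a receiver direction, and
\[
D=(1+\theta)\frac R{r_0},\qquad ARh\le7,\qquad \frac25\le p\le4,\qquad \gamma\ge1-\frac1D-h .
\]
Every $D\in[1+h,2]$ occurs for some $\theta$. If $\theta=1$, then also $\gamma\ge2/5$.
\end{theorem}
\begin{proof}
See Appendix~\ref{ap:V}.
\end{proof}

\begin{corollary}[Sharp Resolution Bound]\label{cor:V}
Under Assumption~\ref{as:V}, the system is stable if $(\Delta_*/\Delta)^2+h<1$. Suppose that $(\Delta_*/\Delta)^2+h<\sigma_*$, or that $\theta=1$. Then, under Assumption~\ref{as:sp} with a sufficiently large constant, $\sigma<\sigma_*$ with probability at least $1-1/K$. The constants, including that in $MN=\mathcal O(K)$, depend only on the slack in these inequalities, and are absolute when $\theta=1$.
\end{corollary}
\begin{proof}
Combine Theorems~\ref{thm:speckle} and~\ref{thm:V} with \eqref{eq:D} and \eqref{eq:count}.
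\end{proof}

As $h\to0$, the first condition becomes $\Delta>\Delta_*$, which matches Proposition~\ref{prop:coh}. The second becomes $\Delta>\sigma_*^{-1/2}\Delta_*$, and $\sigma_*^{-1/2}<1.28$. For the active parameters of \cite{YSY}, $\lambda_c=3$~cm and $\Delta_{res}=3$~m, the array with equal arms permits $\Delta=1.3$~m for arbitrarily large speckled scenes.

\subsection{Exact Recovery of Arbitrary Scenes}

Let $\theta=1$ and $\mathbf e=0$. We compensate for an uneven spectrum $\hat\rho$ by weighting the objective as follows.
\begin{enumerate}
\item Let $S$ consist of those $s=j/(8n)$, $0\le j<8n$, for which $\hat\rho$ vanishes identically on neither $\Lambda_+(s)$ nor $\Lambda_-(s)$.
\item For $s,s'\in S$, put $\nu_{s,s'}=\sum_{\xi\in X_{s,s'}}|\hat\rho(\xi)|^2$. Call the ordered pair $(s,s')$ \emph{active} if $\nu_{s,s'}>0$, and associate with it the values $\hat z(\xi)/\sqrt{\nu_{s,s'}}$, $\xi\in X_{s,s'}$.
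\item Let $\tilde\bL_sz$ list these values for all active pairs with first entry $s$, and then for all active pairs with second entry $s$. Set
\[
\tilde\cJ(z)=\frac1{|S|}\sum_{s\in S}\|\tilde\bL_s(zz^H-\rho\rho^H)\tilde\bL_s^H\|_F^2 .
\]
\end{enumerate}

\begin{theorem}[Every Scene from Linearly Many Samples]\label{thm:all}
Under Assumption~\ref{as:V} with $\theta=1$, take $N=4(q+1)n$, $t_i=(i-\frac12)/N$ and $M=2\lceil n/q\rceil$, so that $MN\le32K$ when $n\ge q$. For every nonzero $\rho\in\C^K$, the objective $\tilde\cJ$ can be formed from the noiseless data by trigonometric interpolation. The measurements $\tilde\bL_s$ are nondegenerate and have $\sigma\le3/5$. Hence the convergence statement of Theorem~\ref{thm:land}(c) holds for $\tilde\cJ$.
\end{theorem}
\begin{proof}
See Appendix~\ref{ap:all}.
\end{proof}

The interpolation and the weights can be badly conditioned, and we claim no uniform noise bound in this case.

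\section{Conclusion}\label{sec:conc}

For speckled scenes and the arrays considered here, the resolution of interferometric imaging is set by coherent Fourier coverage and does not deteriorate with the scene size. One eigenvalue, with a sharp threshold, certifies the global convergence of GWF.

The results have three main limitations. As in \cite{YSY}, the scatterers lie on a known grid. The super-resolution relies on the periodicity of $\hat\rho$ that this creates, and nothing is claimed for off-grid scenes. We give no bound on the number of GWF steps before the geometric phase, and for $\sigma_*\le\sigma<1$ our only algorithmic guarantee is for power iteration. Finally, Theorem~\ref{thm:circle} reduces the stability of a circular array to a covering question, which we do not resolve at spacings between $\Delta_*$ and that of Corollary~\ref{cor:circle}.

\appendices

\section{Proof of Theorem~\ref{thm:land}}\label{ap:land}

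\emph{Normalization.} Put $Z=\rho^HH\rho=M^{-1}\sum_mP_m^2$, and let $\E$ be the average over $m$ with weights $P_m^2/(MZ)$. Divide $\cJ$ by $Z$, replace $G_m$ by $G_m/P_m$, and use the coordinates $(H/Z)^{1/2}z$. Write $x$ for the scene and $G,Y,E$ for the resulting matrices. Then
\[
\E G=\mathbf I,\qquad x^HGx=1\ \text{ for every }m,\qquad Y=\E[Gxx^HG],\qquad \|E\|=\eta .
\]
Moreover $\|x\|=1$, $Yx=x$, $Y\preceq\sigma\mathbf I$ on $x^\perp$, and $\err(z)=\|zz^H-xx^H\|_F$.

By phase invariance, assume that $y=x^Hz\ge0$. Define
\[
a=z^HGz,\quad c=x^HGz,\quad U=\E(a-1)^2,\quad V=\E(a-|c|^2),\quad W=\|z\|^2-y^2 .
\]
Then $\E a=\|z\|^2$ and $\E c=y$, and
\begin{equation}\label{eq:gap}
\E|c|^2=z^HYz\le y^2+\sigma W,\qquad V\ge(1-\sigma)W .
\end{equation}
The objectives are $\cJ_0=\E[a^2-2|c|^2+1]=U+2V$ and $\cJ=\cJ_0-2z^HEz+\text{const}$.

\emph{Part (a).} By Jensen's inequality and \eqref{eq:gap},
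\[
(1-\sigma)\err(z)^2=(1-\sigma)\big[(\|z\|^2-1)^2+2W\big]\le U+2V .
\]

\emph{A local gradient bound.} Suppose that $\sigma<\sigma_*$ and $\err(z)\le1/10$. Then $y^2\ge9/10$ and $\|z\|^2\le11/10$. Put $\Theta_0=\E[aG]-Y$ and $w=z-x/y$. We have $z^H\Theta_0z=\E a^2-\E|c|^2$ and $x^H\Theta_0z=\E[(a-1)c]$, so
\[
\re w^H\Theta_0z=U+V-y^{-1}\re\E[(a-1)(c-y)] .
\]
By \eqref{eq:gap}, $\E|c-y|^2\le\sigma W\le2V$. The last term is therefore at most $\sqrt{2UV}/y\le\frac34(U+V)$ in absolute value, and $\re w^H\Theta_0z\ge\cJ_0/8$. Also $yw=(zz^H-xx^H)x$, so (a) gives $y\|w\|\le\err(z)\le\sqrt{3\cJ_0}$. Hence
\begin{equation}\label{eq:PL}
\|\Theta_0z\|\ge\sqrt{\cJ_0(z)}/15 .
\end{equation}

\emph{Part (b).} Take $c_1\le1$. Below, $\mathcal O(\cdot)$ has absolute constants. With $\Theta=\Theta_0-E$,
\[
\cJ(z+w)=\cJ(z)+4\re w^H\Theta z+2w^H\Theta w+4\E(\re w^HGz)^2+o(\|w\|^2).
\]
Let $z$ be a second-order critical point, so that $\Theta z=0$. Adding the second-order conditions for $w$ and $\ii w$ gives $w^H\Theta w+\E|w^HGz|^2\ge0$. For $w=x-\bar tz$ we have $w^H\Theta w=x^H\Theta x$, and therefore
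\begin{equation}\label{eq:second}
1\le\E a+\E|c-ta|^2+\eta\qquad\text{for all }t\in\C .
\end{equation}
In particular $z\ne0$. Put $\tau=(\E a^2)^{1/2}$, so that $0<\E a\le\tau$. The equations $z^H\Theta z=0$ and $x^H\Theta z=0$ read
\[
\tau^2=\E|c|^2+z^HEz,\qquad \E[ac]=y+x^HEz .
\]
Since $|c|^2\le a$, the first gives $\tau\le1+\eta\le2$. Both noise terms are thus $\mathcal O(\eta)$.

Minimizing \eqref{eq:second} over $t$ gives $1\le\tau+\tau^2-|\E[ac]|^2/\tau^2+\mathcal O(\eta)$. Since $\sigma_*$ is the positive root of $\tau^2+\tau=1$, it follows that
\begin{equation}\label{eq:two}
\tau\ge\sigma_*-\mathcal O(\eta),\qquad y^2\le\tau^2(\tau^2+\tau-1)+\mathcal O(\eta).
\end{equation}
On the other hand, \eqref{eq:gap} gives $\tau^2\le\sigma\tau+(1-\sigma)y^2+\mathcal O(\eta)$. Substituting the bound for $y^2$ and factoring, we obtain
\begin{equation}\label{eq:factor}
\tau(1-\tau)\big[(1-\sigma)(1+\tau)^2-1\big]\le\mathcal O(\eta).
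\end{equation}

Now $(1-\sigma_*)(1+\sigma_*)^2=1$. By \eqref{eq:two}, the bracket is at least $(1+\sigma_*)^2(\sigma_*-\sigma)-\mathcal O(\eta)$. For small $c_1$ it is therefore at least $2(\sigma_*-\sigma)$, and $\tau\ge1/2$. Then \eqref{eq:factor} gives $1-\tau\le\mathcal O(c_1)$, so
\[
\cJ_0(z)=1-\tau^2+\mathcal O(\eta)\le\mathcal O(c_1).
\]
After decreasing $c_1$, part (a) yields $\err(z)\le1/10$. Since $\Theta_0z=Ez$, \eqref{eq:PL} gives $\err(z)\le15\sqrt3\,\eta\|z\|\le30\eta$.

\emph{Part (c).} By (a), $\cJ_0$ has compact sublevel sets. Choose one that contains the initial points. For a small step $\mu$, the iterates stay in it, and each step lowers $\cJ_0$ by at least $\frac\mu2\|\nabla\cJ_0\|^2$. Bounded descent sequences of this kind converge to a critical point when the objective is real analytic \cite{AMA}.

Suppose that the Hessian of a $C^2$ function is bounded in norm by a number less than $1/\mu$. Then the initial points from which gradient descent converges to a critical point with a negative Hessian eigenvalue form a null set \cite{Lee}. This applies to $\cJ_0$ after a smooth cutoff outside a neighborhood of the sublevel set. Almost every limit is thus a second-order critical point, and has $\err=0$ by (b). Finally, $\nabla\cJ_0=4\Theta_0z$, so \eqref{eq:PL} makes $\cJ_0$ decrease geometrically near the limit. Part (a) transfers this rate to the error.

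\emph{Part (d).} Take $K=2$, $M=3$, $\rho=(1,0)^T$ and $\bL_m=G_m^{1/2}$, where
\[
G_m=\begin{pmatrix}1&\sqrt\sigma\,e^{2\pi\ii m/3}\\ \sqrt\sigma\,e^{-2\pi\ii m/3}&1\end{pmatrix}.
\]
Then $P_m=1$, $H=\mathbf I$ and $Y=\operatorname{diag}(1,\sigma)$. Averaging over the three roots of unity gives
\[
\cJ_0(z)=1-\sigma^2+(|z_2|^2-\sigma)^2+|z_1|^2\big[|z_1|^2+2(1+\sigma)|z_2|^2-2\big].
\]
At $z=(0,\sqrt\sigma)^T$ the value is $1-\sigma^2>0$, and the bracket equals $2(\sigma^2+\sigma-1)$. This point is second-order critical if $\sigma\ge\sigma_*$, and is a local minimum if $\sigma>\sigma_*$. \qed

\section{Proof of Proposition~\ref{prop:coh}}\label{ap:coh}

The coverage is compact and has area at most $D$. Let $\xi^0$ lie outside it. Then $|\cos\pi(\xi_1-\xi^0_1)\cos\pi(\xi_2-\xi^0_2)|\le e^{-c}$ on the coverage, for some $c>0$. The trigonometric polynomial
\[
\prod_{j=1}^2\Big(\frac{1+e^{-2\pi\ii(\xi_j-\xi^0_j)}}2\Big)^{n-1}
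\]
equals $1$ at $\xi^0$, so its coefficient vector has norm at least $1/n$. Normalizing that vector gives $w$.

For any unit scene $\rho$, choose the sign of $w$ so that $\re\rho^Hw\ge0$, and put $z=\rho+w$. Then $\|z\|^2\ge2$, so the left side of \eqref{eq:stab} is at least $1$. Since $|\hat\rho|\le n$, the right side tends to zero as $n\to\infty$, uniformly in $M$ and $N$. For every $C$, Assumption~\ref{as:sp} can be met for large $n$ by a constant vector $v$. The system is therefore not stable. \qed

\section{Proof of Theorem~\ref{thm:speckle}}\label{ap:speckle}

We use three inequalities for independent uniform signs $\varepsilon_k$ and independent copies $\varepsilon_k'$. The constants $c_2$ and $C_2$ are absolute.
\begin{itemize}
\item \emph{Hanson--Wright} \cite{RV}. If $Q\succeq0$, $\operatorname{tr}Q\le1$ and $0<t\le1$, then
$\Pr\{|\varepsilon^TQ\varepsilon-\operatorname{tr}Q|>t\}\le2e^{-c_2t^2/\|Q\|}$.
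\item \emph{Decoupling} \cite{dlP}. For matrices $Q_{kl}$,
\[
\Pr\Big\{\Big\|\sum_{k\ne l}\varepsilon_k\varepsilon_lQ_{kl}\Big\|\ge t\Big\}\le C_2\Pr\Big\{C_2\Big\|\sum_{k\ne l}\varepsilon_k\varepsilon'_lQ_{kl}\Big\|\ge t\Big\}.
\]
\item \emph{Matrix sign series} \cite{Tropp}. If the $M\times M$ matrices $Q_k$ satisfy $\|\sum_k Q_k^HQ_k\|\le\kappa$ and $\|\sum_k Q_kQ_k^H\|\le\kappa$, then
$\Pr\{\|\sum_k\varepsilon_kQ_k\|\ge t\}\le2Me^{-t^2/(2\kappa)}$.
\end{itemize}
Normalize $\|v\|=\|\rho\|=1$. Fix a small $\delta>0$ depending on $\alpha$ and $\epsilon$. The constant $C$ will be large in terms of $\delta$ and $\beta$. Note that $\alpha\le1\le\beta$, and that Assumption~\ref{as:sp} forces $M\le K$. Write $\chi_k(\xi)=e^{-2\pi\ii k\cdot\xi}$, $I_m=[(m-1)/M,m/M)$ and $p_m=p_{I_m}$.

\emph{Step 1: sampling.} For $w\in\C^K$, let $\cU w=\hat w\circ\Xi$. Let $\cV w$ be the step function equal to $\hat w(r_m\bb_i)$ on the cell $I_m\times[(i-1)/N,i/N)$. In $L^2([0,1]^2)$,
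\[
\sqrt\alpha\,\|w\|\le\|\cU w\|\le\sqrt\beta\,\|w\| .
\]
On each cell, $|\Xi-r_m\bb_i|\le2h/M+2RA/N\le4/(Cn)$. For each multi-index $j$, Parseval's identity gives $\|(\partial^j\hat w)\circ\Xi\|\le\sqrt\beta(2\pi n)^{|j|}\|w\|$. Summing the Taylor series of $\hat w$ about $\Xi(s,t)$, we get
\begin{equation}\label{eq:VU}
\|(\cV-\cU)w\|\le\sqrt\beta\,(e^{16\pi/C}-1)\|w\|\le\delta\|w\|
\end{equation}
for large $C$.

Define $\langle f,g\rangle_m=M\int_{I_m}\int_0^1\bar fg\,dt\,ds$, with norm $\|\cdot\|_m$. Then $\langle\cV z,\cV w\rangle_m=z^HG_mw$ and $M^{-1}\sum_m\|f\|_m^2=\|f\|^2$.

\emph{Step 2: power at each frequency.} Both $P_m=\|\cV\rho\|_m^2$ and $\|(\cV-\cU)\rho\|_m^2$ are positive semidefinite quadratic forms in the signs. The first has trace $1$. The second has trace at most $\delta^2$, because on a cell each $\chi_k\circ\Xi$ is within $16\pi/C\le\delta$ of its sampled value. By Step 1, both have norm at most $4\beta M\|v\|_\infty^2\le4\beta/(C\log^2K)$. The Hanson--Wright inequality with $t=\delta^2$ and a union bound show that, with probability at least $1-1/(2K)$,
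\begin{equation}\label{eq:power}
|P_m-1|\le\delta,\qquad\|(\cV-\cU)\rho\|_m\le2\delta\qquad\text{for all }m .
\end{equation}

\emph{Step 3: averaging out the speckle.} Put $u_m=\sqrt M\,p_m/\sqrt p$. Define $T:\C^M\to L^2(\T^2)$ by $T\zeta=\sum_m\zeta_mu_m$. For a bounded function $F$, let $\Gamma(F)$ be the $M\times M$ matrix with entries $\int Fu_mu_{m'}$.

The matrix $\Gamma(1)=T^*T$ is symmetric, with nonnegative entries and unit row sums, so $\|T\|=1$. By \eqref{eq:gamma}, its entries are at least $\gamma/M$. Subtracting $\gamma/M$ from each leaves a symmetric nonnegative matrix with row sums $1-\gamma$. Thus
\begin{equation}\label{eq:doeblin}
\zeta^H\Gamma(1)\zeta\le(1-\gamma)\|\zeta\|^2\qquad\text{if }\textstyle\sum_m\zeta_m=0 .
\end{equation}

We claim that, with probability at least $1-1/(2K)$,
\begin{equation}\label{eq:homog}
\|\Gamma(|\hat\rho|^2)-\Gamma(1)\|\le\delta .
\end{equation}
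The difference is $\sum_{k\ne l}\varepsilon_k\varepsilon_lv_k\bar v_l\Gamma(\chi_k\bar\chi_l)$. Its decoupled version is
\begin{equation}\label{eq:dec}
\sum_k\varepsilon_kv_k\Gamma(\chi_kF)-\Big(\sum_k\varepsilon_k\varepsilon_k'|v_k|^2\Big)\Gamma(1),\qquad F=\sum_l\varepsilon_l'\bar v_l\bar\chi_l .
\end{equation}
The function $F$ has Lipschitz constant $\mathcal O(K)$. Hoeffding's inequality on a grid of $\mathcal O(K^2)$ points therefore gives $\|F\|_\infty^2\le C_3\log K$, except with probability $1/(6C_2K)$, for an absolute $C_3$. Condition on such an $F$.

Since $\sum_mu_m^2\le Mp\le M\beta$, Bessel's inequality gives
\[
\sum_k\|\Gamma(\chi_kF)\zeta\|^2=\sum_m\sum_k\Big|\int\chi_kFu_m\,T\zeta\Big|^2
\le\int|F|^2|T\zeta|^2\sum_mu_m^2\le M\beta\|F\|_\infty^2\|\zeta\|^2 .
\]
The same bound holds for the adjoints $\Gamma(\bar\chi_k\bar F)$. The first term in \eqref{eq:dec} is thus a matrix sign series with $\kappa=C_3\beta/(C\log K)$. The coefficient of $\Gamma(1)$ is a scalar sign series with variance at most $\|v\|_\infty^2\le1/(C\log^2K)$. For large $C$, each term has norm less than $\delta/(2C_2)$, except with probability $1/(6C_2K)$. Decoupling now proves \eqref{eq:homog}.

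\emph{Step 4: the eigenvalue.} Assume \eqref{eq:power} and \eqref{eq:homog}. For $w\in\C^K$, put
\[
\zeta_m=M^{-1/2}\langle\cU\rho,\cU w\rangle_m=\int u_m\,\overline{\hat\rho}\,\sqrt p\,\hat w .
\]
Restrict $w$ to the subspace on which $\sum_m\zeta_m=0$. It has codimension at most one. By Cauchy--Schwarz, \eqref{eq:doeblin} and \eqref{eq:homog},
\[
\|\zeta\|^2=\int\overline{\hat\rho\,T\zeta}\,\sqrt p\,\hat w
\le\big(\zeta^H\Gamma(|\hat\rho|^2)\zeta\big)^{1/2}\|\cU w\|
\le\sqrt{1-\gamma+\delta}\,\|\zeta\|\,\|\cU w\| .
\]
By \eqref{eq:power},
\[
|\rho^HG_mw-\sqrt M\zeta_m|\le2\|(\cV-\cU)w\|_m+2\delta\|\cU w\|_m .
\]
Taking the root mean square over $m$ and using \eqref{eq:VU}, we obtain
\[
(w^HYw)^{1/2}\le\big(\sqrt{1-\gamma+\delta}+4\delta/\sqrt\alpha\big)\|\cU w\| .
\]
For every $w\in\C^K$, we also have
\[
w^HHw\ge(1-\delta)\|\cV w\|^2\ge(1-\delta)(1-\delta/\sqrt\alpha)^2\|\cU w\|^2 .
\]
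For small $\delta$, the Courant--Fischer principle gives $\sigma\le1-\gamma+\epsilon$. Moreover $H\succeq\frac\alpha2\mathbf I$ and $\rho^HH\rho=M^{-1}\sum_mP_m^2\le2$. Theorem~\ref{thm:land}(a) now gives the last assertion. \qed

\section{Proof of Theorem~\ref{thm:circle}}\label{ap:circle}

The map $\Xi$ is injective into $\mathbb R^2$, since $\xi_2/\xi_1=\tan(\vartheta/2)$. Its Jacobian $hAr(1+\cos\vartheta)$ is bounded above and away from zero. With $\Omega=\Xi([0,1]^2)$, the value $p(\xi)$ is the sum of the reciprocal Jacobians over $(\xi+\Z^2)\cap\Omega$. Hence $p$ is bounded. It is also bounded away from zero if the coverage is all of $\T^2$.

\emph{Step 1: crossings.} We claim that, for large $C_0$,
\begin{equation}\label{eq:cross}
\int_{\T^2}p_Ip_{I'}\ge\tfrac34|I||I'|\qquad\text{for all }I,I'.
\end{equation}
Let $g$ be the density on $\mathbb R^2$ of $\Xi(s,t)-\Xi(s',t')$ under Lebesgue measure on $s\in I$, $s'\in I'$, $t,t'\in[0,1]$. It is a convolution of bounded functions with compact support, so it is continuous. The left side of \eqref{eq:cross} equals $\sum_{j\in\Z^2}g(j)$.

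Suppose that \eqref{eq:cross} fails along a sequence of systems with $RA^2\to\infty$. We may assume that $A\to A_\infty\in[0,2\pi]$. Let $\Pi$ be rotation by $-\vartheta_0$ followed by $\operatorname{diag}(RA^2,RA)^{-1}$. Since $|r-R|\le1$, the map $(t,t')\mapsto\Pi(\Xi(s,t)-\Xi(s',t'))$ differs by $\mathcal O(1/(RA^2))$ in $C^1$ from
\[
\Psi_A(t,t')=\Big(\frac{\cos At-\cos At'}{A^2},\ \frac{\sin At-\sin At'}{A}\Big).
\]
It therefore converges in $C^1$ to $\Psi=\Psi_{A_\infty}$, uniformly in $s,s'$. Here $\Psi_0=((t'^2-t^2)/2,\ t-t')$. The Jacobian of $\Psi_A$ is $\sin(A(t-t'))/A$, or $t-t'$ when $A=0$, and is nonzero outside a closed null set.

Choose finitely many disjoint closed squares $Q_l\subset(0,1)^2$, of total area greater than $7/8$, such that $\Psi$ is a diffeomorphism near each. The image of Lebesgue measure on $Q_l$ has a positive continuous density in the interior of $\Psi(Q_l)$. Choose a continuous $\psi_l\ge0$, compactly supported in that interior and strictly below that density, so that $\psi=\sum_l\psi_l$ has integral greater than $7/8$.

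Consider any map sufficiently close to $\Psi$ in $C^1$. By the inverse function theorem and compactness, it attains each point of $\operatorname{supp}\psi_l$ at a nearby preimage in $Q_l$, with nearly the same Jacobian. Its image measure therefore dominates $\psi$. Integrating over $s$ and $s'$ gives, far along the sequence,
\[
g(\xi)\ge|I||I'|\,|\det\Pi|\,\psi(\Pi\xi).
\]
By continuity, this holds at every $\xi$. The sum of $|\det\Pi|\psi(\Pi j)$ over $j\in\Z^2$ is a Riemann sum whose mesh tends to zero, so it converges to $\int\psi>7/8$. This contradiction proves \eqref{eq:cross}.

\emph{Step 2: part (a).} If the coverage is $\T^2$, then \eqref{eq:cross} gives $\gamma\ge3/(4\|p\|_\infty)>0$, and Theorem~\ref{thm:speckle} gives stability. The converse is Proposition~\ref{prop:coh}.

\emph{Step 3: part (b).} Write $o(1)$ for quantities that tend to zero, uniformly in the system, as $C_0\to\infty$. We have $A\le1/C_0$ and $h/R\le A^2/C_0$. The Jacobian is thus $2hRA(1+o(1))$, and it remains to count lattice points in
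\[
\Omega=\big\{\big(r+\sqrt{r^2-y^2},\,y\big):\ r_0\le r\le r_0+h,\ \ r\sin A\le y\le r\sin2A\big\}.
\]
Put $f(y)=r_0+\sqrt{r_0^2-y^2}$. The derivative in $r$ of the first coordinate is $2+o(1)$. So $\Omega$ contains, and is contained in, sets of the form
\[
\Omega'=\{(\xi_1,y):\ y\in J,\ 0\le\xi_1-f(y)\le\ell\},
\]
where $\ell=2h(1+o(1))$ and the interval $J$ has endpoints $RA(1+o(1))$ and $2RA(1+o(1))$. On $J$, $|f'|$ is monotone and lies in $[A/2,3A]$.

Fix a translate of $\Z^2$, and count its points in $\Omega'$ along the lines $\xi_1=\text{const}$. At most $3A|J|+\ell+1=\mathcal O(RA^2)$ lines meet $\Omega'$. Each contributes its chord length plus $\mathcal O(1)$. The chord length is $\int_0^\ell\varphi(\xi_1-u)\,du$, where $\varphi=|(f^{-1})'|$ on $f(J)$ and $\varphi=0$ elsewhere. The function $\varphi$ has integral $|J|$ and total variation at most $4/A$. Its sum over any translate of $\Z$ is therefore $|J|+\mathcal O(1/A)$. The number of lattice points is
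\[
\ell|J|+\mathcal O(h/A+RA^2)=2hRA\Big(1+o(1)+\mathcal O\Big(\frac1{RA^2}+\frac Ah\Big)\Big)=2hRA(1+o(1)).
\]
Thus $p=1+o(1)$. For large $C_0$ we get $\frac12\le p\le\frac32$, and \eqref{eq:cross} gives $\gamma\ge\frac12$. \qed

\section{Proof of Theorem~\ref{thm:V}}\label{ap:V}

We have $1\le qh\le2$ and $r_0\ge9/h-1/2\ge8/h\ge4q$. Put $\iota=h/r_0\le h/4$. Then $1\le r/r_0\le1+\iota$ and $R/r_0=1+\iota/2$.

Let $\phi$ be the elevation of the transmitter. The vertex of the V is within $1/2$ of $(\cos\phi,0)$, and each arm has length at most $\sqrt2/4$. Hence $\bb(t)-(\cos\phi,0)$ has norm less than $1$, and is the horizontal part of a unit vector. The speed is $A=(1+\theta)\sqrt{1+q^2}/r_0$, so $ARh\le2\sqrt2\cdot2\cdot\frac98<7$.

On the two arms $q b_1\pm b_2=1/h$, which gives $|\det(\bb,\bb')|=(1+\theta)/(hr_0)$. The Jacobian of $\Xi$ is therefore $(1+\theta)r/r_0\in[1,5/2]$. It follows that $D=(1+\theta)(1+\iota/2)$, which takes every value in $[1+h,2]$.

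Almost every $\xi$ lies on $\Lambda_\pm(s)$ for exactly one value $s=s_\pm(\xi)$ in $[0,1]$. At frequency $r$, the first arm winds $r/r_0$ times around $\Lambda_+$, and the second winds $\theta r/r_0$ times around $\Lambda_-$. So $\xi$ has one or two preimages on the first arm, and at most two on the second. This gives $2/5\le p\le4$.

Let $p^\pm$ be the contributions of the two arms to $p$. Then $p_I=p^+1_I(s_+)+p^-1_I(s_-)$, and
\begin{equation}\label{eq:Vcross}
\int\frac{p_Ip_{I'}}p\ge\int\frac{p^+p^-}{p^++p^-}\big[1_I(s_+)1_{I'}(s_-)+1_{I'}(s_+)1_I(s_-)\big].
\end{equation}
Wherever $p^->0$, the fraction on the right is at least $1/(2(1+\theta)(1+\iota))$. The map $\xi\mapsto(s_+,s_-)$ is an affine, measure-preserving cover of the torus, with fibers $X_{s,s'}$. Since a fiber is equally spaced on $\Lambda_-(s')$, the second arm reaches at least $2q\theta-1$ of its $2q$ points. It reaches all of them if $\theta=1$. Averaging over the fibers in \eqref{eq:Vcross} gives
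\[
\gamma\ge\frac{\theta-1/(2q)}{(1+\theta)(1+\iota)}
\ge\frac{\theta}{1+\theta}-\frac h2-\frac\iota2
\ge1-\frac1D-\frac h2-\iota\ge1-\frac1D-h .
\]
For $\theta=1$, it gives $\gamma\ge1/(2(1+\iota))\ge2/5$. \qed

\section{Proof of Theorem~\ref{thm:all}}\label{ap:all}

\emph{Step 1: interpolation.} Parametrize $\Lambda_\pm(s)$ by $(r(s)/(qh),0)+u(-1,\pm q)$, with $u$ modulo $1$. On this line,
\[
\hat\rho=\sum_jF_j^\pm(s)e^{-2\pi\ii ju},\qquad
F_j^\pm(s)=\sum_{k:\,-k_1\pm qk_2=j}\rho_k\,e^{-2\pi\ii k_1(r_0/h+s)/q}.
\]
The index $j$ ranges over $(q+1)(n-1)+1$ consecutive integers. At each measured frequency, the $(q+1)n$ receivers on the half of an arm nearest the vertex sample distinct points of the line, since $r/r_0<2$. They determine all the $F_j^\pm$ linearly. Consequently, the correlations determine linearly every product of one such coefficient with the conjugate of another, on the same arm or on different arms.

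For fixed $j$, the index $k_1$ lies in one residue class modulo $q$. So $F_j^\pm(s)$ is a known unimodular function times a polynomial of degree less than $\lceil n/q\rceil$ in $e^{-2\pi\ii s}$. Up to a known factor, each product is a trigonometric polynomial in $s$ with at most $2\lceil n/q\rceil-1$ consecutive terms. The $M$ measured frequencies determine it. Hence the data give $\hat\rho(\xi)\overline{\hat\rho(\xi')}$ for every $s$ and all $\xi,\xi'\in\Lambda_+(s)\cup\Lambda_-(s)$. These values determine $S$, the weights, and $\tilde\cJ$.

\emph{Step 2: zeros.} We use two facts about an arbitrary $w\in\C^K$.
\begin{enumerate}
\item[(i)] On a line $\Lambda_\pm(s)$, $\hat w$ either vanishes identically or has at most $(q+1)(n-1)<2qn$ zeros.
\item[(ii)] If $\hat w$ vanishes on $n$ distinct lines of the same sign, then $w=0$.
\end{enumerate}
The first follows from the expansion in Step 1. For the second, fix $\xi_1$. Then $\hat w$ is a polynomial of degree less than $n$ in $e^{-2\pi\ii\xi_2}$ with $n$ distinct roots.

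By (ii), $M'=|S|\ge6n$. By (i), each $s\in S$ is the first entry of fewer than $n$ inactive pairs, and the second entry of fewer than $n$. Each occurrence of an active pair contributes $1$ to the power, so
\[
P_s=\|\tilde\bL_s\rho\|^2\ge2(M'-n)>0 .
\]
If $\tilde\bL_sw=0$ for all $s\in S$, then $\hat w$ has at least $2q(M'-n)$ zeros on each of these lines $\Lambda_+(s)$. By (i) and (ii), $w=0$. The measurements are therefore nondegenerate.

\emph{Step 3: the eigenvalue.} For $w\in\C^K$, define an $M'\times M'$ matrix $g$ by
\[
g_{s,s'}=\nu_{s,s'}^{-1}\sum_{\xi\in X_{s,s'}}\overline{\hat\rho(\xi)}\,\hat w(\xi)
\]
on active pairs, and $g_{s,s'}=0$ otherwise. Let $H$ and $Y$ be formed from the $\tilde\bL_s$. By Cauchy--Schwarz,
\[
M'\,w^HHw=\sum_{(s,s')\ \mathrm{active}}\frac{P_s+P_{s'}}{\nu_{s,s'}}\sum_{\xi\in X_{s,s'}}|\hat w(\xi)|^2\ge4(M'-n)\|g\|_F^2 .
\]
Also $M'\,w^HYw=\|g\mathbf 1+g^T\mathbf 1\|^2$, where $\mathbf 1$ is the all-ones vector.

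Restrict $w$ by the single linear condition $\mathbf 1^Tg\mathbf 1=0$. Then $g\mathbf 1\mathbf 1^T/M'$ and $\mathbf 1\mathbf 1^Tg/M'$ are orthogonal projections of $g$, and they are orthogonal to each other. Hence $\|g\mathbf 1\|^2+\|g^T\mathbf 1\|^2\le M'\|g\|_F^2$, and $M'\,w^HYw\le2M'\|g\|_F^2$. The Courant--Fischer principle gives
\[
\sigma\le\frac{M'}{2(M'-n)}\le\frac35<\sigma_* .
\]
Theorem~\ref{thm:land}(c) completes the proof. \qed

\end{document}
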